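\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{mechanism}{Mechanism}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\room}{room}

\title{The Cost of Sybil-proof Answer Querying on General Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A requester spreads a query through a social network, observes the invitations, and rewards the agents on a shortest path to an answer. She wants to pay each of them at least one unit, stay within a fixed budget, and make fake identities unprofitable in dominant strategies. On a tree with a single answer, this needs a budget exponential in the depth. We show that the cycles of a network can reduce the budget to linear. Consider the directed networks whose winning path has at most $h$ agents, all but at most $k$ of whom can be bypassed locally with at most $L$ extra steps. For $L\ge1$, $k\ge2$ and $h\ge2(k+L)$, we prove that the least budget for this class is $2^{k+L}h$ up to a factor of $16$, and we give a polynomial-time mechanism with budget $2^{k+L}h$. A second mechanism, for undirected networks, needs no short detours. On bounded-degree expanders with $M$ vertices it has budget $O(\log M)$, which is optimal. A variant of it limits the gain of $m$ consecutive colluders on such networks to a factor $O(\log^2 m)$. Its constants depend exponentially on the degree and expansion parameters.
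\end{abstract}

\section{Introduction}
Referral schemes let a requester reach people she does not know. She asks her contacts, they ask theirs, and when somebody supplies the answer, the agents on the path to that person are rewarded~\cite{kr,pickard}. Such a scheme faces two challenges. Each agent on the path should receive enough to make her help worthwhile. Also, nobody should gain by withholding the query or by appearing under several names, which is called a Sybil attack~\cite{douceur}.

Zhang, Zhang and Zhao~\cite{zzz} met the second challenge in dominant strategies with their double geometric mechanism (DGM). It is a \emph{path mechanism}: a reward depends only on the agent's depth and on the length $n$ of the winning path. The price is high. Some agent on the path receives at most a $2^{1-n}$ fraction of the budget, and the gain from collusion grows exponentially with the number of colluders. They left open what Sybil-proof mechanisms look like on general directed graphs, and what lies between constant and exponential approximation of collusion-proofness.

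In this paper, we ask how much Sybil-proofness costs once the requester can see all invitations, including those sent to agents who already have the query. The extra links are not reliable evidence. An attacker can invent cycles among her identities, accept invitations under different names, and hide links to redirect the winning path. A lone answer holder can fabricate an entire network. Hence both the incentives and the budget must hold on every reported network. We obtain the following results, none of which needs more than one holder.

\begin{itemize}
\item \textbf{The optimal budget on directed networks.} Call an agent on the winning path \emph{critical} if she is the winner, or if her predecessor cannot reach her successor without her in at most $L+2$ steps. Suppose every agent on the path must get one unit whenever the path has at most $h$ agents, at most $k$ of them critical. Then budget $2^{k+L}h$ suffices, with no restriction on degrees. For $L\ge1$, $k\ge2$ and $h\ge2(k+L)$, one sixteenth of it is necessary (Theorem~\ref{thm:cost}).

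\item \textbf{A linear budget without short detours.} On undirected networks, budget $O(h)$ suffices if the agents on the winning path have bounded degree and no small cut splits the path into two large parts (Definition~\ref{def:linked} and Theorem~\ref{thm:pocket}). On bounded-degree expanders with $M$ vertices this gives $O(\log M)$, while path mechanisms need $M^{\Omega(1)}$.

\item \textbf{Collusion.} On the same undirected networks, a variant gives every agent on the path an $\Omega(1/(n\log^2(n+1)))$ fraction of the budget. Under it, $m\ge2$ consecutive agents gain at most a factor $O(\log^2m)$ by any joint manipulation (Theorem~\ref{thm:acp}). Sybil-proofness remains exact.
\end{itemize}

The constants in the last two results are large, and we claim no efficient algorithm for them. We determine costs and do not give an axiomatic description of all Sybil-proof mechanisms. We also do not impose the split security and exact pairwise collusion-proofness of~\cite{zzz}.

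\subsection{Related Work}
Kleinberg and Raghavan~\cite{kr} introduced query incentive networks on random trees, and Cebrian et al.~\cite{cebrian} analysed split contracts there. W.~Chen et al.~\cite{dr} obtained expected cost $O(h^2)$ for searching $h$ levels of a supercritical branching process. Their mechanism is Sybil-proof in a Nash equilibrium, and they note that this fails when agents know the realized network. Dominant strategies were studied for path mechanisms by Nath et al.~\cite{nath}, Zhang et al.~\cite{zzz} and Zhang and Tang~\cite{zt}. All exactly Sybil-proof mechanisms of that kind obey the exponential bound of Proposition~\ref{prop:tree}.

The closest work on general graphs is by Iwasaki et al.~\cite{iwasaki}, on false-name-proof procurement of paths and other teams with private costs. They halve the payments for each additional winner and prove that exponential overpayment is unavoidable in the worst case. The same halving appears in~\cite{zzz,mazorra}. We use it too, and our lower bounds build on the doubling arguments of~\cite{iwasaki,nath,zzz}. What is new is that the halving can be confined to a few agents while the budget holds on all networks.

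Ersoy et al.~\cite{ersoy} argue that competing paths deter fake relays in 2-connected blockchain networks, but their shares decay geometrically with depth. H.~Chen et al.~\cite{auction} design Sybil-proof diffusion auctions on graphs, assuming that fake identities receive no invitations from outside. Zheng et al.~\cite{zheng} distribute a budget over a directed network using capacities that an attacker must divide among her identities. We need neither assumption.

Several ingredients come from elsewhere. Pricing an agent by the best path that avoids her is the VCG rule~\cite{nr}. Paying for unused depth appears in Babaioff et al.~\cite{babaioff}. Measuring a tie by its shortest detour goes back to Granovetter's local bridges~\cite{granovetter}. That fake identities lie behind a small cut is the basis of SybilGuard~\cite{sybilguard}, which limits their number rather than making them unprofitable. Our cut condition is a version of well-linkedness~\cite{cks}.

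Section~\ref{sec:model} gives the model and Section~\ref{sec:imp} the lower bounds. Sections~\ref{sec:detour} and~\ref{sec:pocket} present the two mechanisms, and Section~\ref{sec:con} concludes.

\section{The Model}\label{sec:model}
A \emph{network} $G$ is a finite directed graph in which every vertex is reachable from the requester $r$. The other vertices are \emph{agents}, and some of them are \emph{holders} of a verifiable answer. An arc is an invitation, and each vertex sends its invitations in some order. The requester observes the arcs, these orders and the holders.

A \emph{route} is a simple path from $r$ to a holder. In set expressions a route $Q$ stands for its set of agents, so $|Q|$ is its length. For two paths with the same start, write $Q\prec R$ if $Q$ is shorter, or if they are equally long and $Q$ takes the earlier invitation at the vertex where they first part. The word \emph{first}, applied to paths, refers to $\prec$. The \emph{winning path} $P$ is the first route, and $n=|P|$. Thus the winner is a closest holder, as in~\cite{zzz}, and random invitation orders give random tie-breaking.

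A \emph{mechanism} assigns a reward $x_v(G)$ to each agent $v$ of each network $G$. Nobody is paid if there is no route.

\begin{definition}
A mechanism is \textbf{individually rational (IR)} if all rewards are non-negative. It has \textbf{budget} $B$ if $\sum_v x_v(G)\le B$ for every network $G$. It \textbf{serves} $G$ if $x_v(G)\ge1$ for all $v\in P$.
\end{definition}

Serving a network is a quantitative form of the strong individual rationality of~\cite{zzz}. The same normalization is used in~\cite{dr}.

\begin{definition}\label{def:dev}
A \textbf{deviation} of agent $i$ turns $G$ into a network $G'$ by replacing $i$ with a finite set $I$ of identities. The other vertices are called old. Arcs inside $I$ and the invitation orders of the identities are arbitrary. Moreover:
\begin{enumerate}
\item an identity may invite an old vertex $y$ only if $i$ invited $y$;
\item an old vertex $y$ may invite identities only if $y$ invited $i$, and these identities come after every old vertex that $y$ invited before $i$;
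\item an identity may be a holder only if $i$ was a holder.
\end{enumerate}
Nothing else changes, except that unreachable vertices are removed (also from $I$). A mechanism is \textbf{Sybil-proof (SP)} if
\[ x_i(G)\ \ge\ \sum_{u\in I}x_u(G') \]
for every $G$, every agent $i$ and every deviation of $i$.
\end{definition}

Several identities may accept the same invitation, as in the parallel attacks of~\cite{zheng}. Hiding the answer or the query is also a deviation, so SP includes incentive compatibility. Since $G$ may contain any manipulations of the other agents, truthful behaviour is a dominant strategy. We write $P'$ and $n'$ for the winning path of $G'$ and its length.

\begin{definition}
Let $L\ge0$ be an integer. An agent $y$ on a route $Q$ is \textbf{$L$-critical} on $Q$ if she is its last agent, or if $G-y$ has no path of at most $L+2$ arcs from her predecessor on $Q$ to her successor on $Q$. Let $k_L(G)$ be the number of $L$-critical agents on $P$. Let $\mathcal N(L,k,h)$ be the class of networks with $n\le h$ and $k_L(G)\le k$.
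\end{definition}

For example, $k_L=n$ in a tree. In a rectangular grid with at least two rows and two columns and mutual invitations, $k_2=1$.

An agent can steer the winning path by dropping links. The next notion accounts for this.

\begin{definition}
A route $Q$ through $v$ is \textbf{available} to $v$ if
(a) $Q\prec R$ for every route $R$ that avoids $v$, and
(b) the part of $Q$ before $v$, and the part after $v$ if there is one, are each first among the paths of $G-v$ with the same ends.
\end{definition}

A subpath of a first path is first between its own ends. Otherwise, substituting a better subpath would give either an earlier path or a walk that contains a shorter one.

\begin{lemma}\label{lem:first}
The route $P$ is available to every agent on it, and no other agent has an available route. If a family of routes contains an available route for each agent of a set $U$, then its first member passes through all of $U$.
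\end{lemma}
\begin{proof}
The first claim follows from the remark on subpaths. For the others, let $Q$ be available to $v$. By (a), every route $R\preceq Q$ contains $v$.
\end{proof}

Let $Q'$ be a route of $G'$ that meets $I$. Its \emph{contraction} is obtained by replacing the whole section from its first identity to its last identity by $i$.

\begin{lemma}\label{lem:contract}
Let $Q'$ contain at least $m\ge1$ identities, and let $Q$ be its contraction. Then $Q$ is a route of $G$ and $|Q|\le|Q'|-m+1$. If $Q'$ is available to an identity $u$, then $Q$ is available to $i$. In particular, if $P'$ contains at least $m$ identities, then $i\in P$ and $n'\ge n+m-1$.
\end{lemma}
\begin{proof}
The first claim is immediate from Definition~\ref{def:dev}.

For (a), let $R$ be a route of $G$ avoiding $i$. It is also a route of $G'$, so $Q'\prec R$. If $|Q|<|R|$, we are done. Otherwise $|Q|=|Q'|=|R|$, and $Q$ is $Q'$ with $u$ renamed $i$. The routes $Q'$ and $R$ first part at an old vertex. This vertex keeps the order of its old invitees, and $u$ is not ahead of any old invitee who was ahead of $i$. Hence $Q\prec R$.

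For (b), each part of $Q-i$ is a subpath of the corresponding part of $Q'-u$, so it is first between its ends in $G'-u$. Every path of $G-i$ with these ends survives in $G'-u$, and the order among such paths is unchanged.

The last claim follows by taking $Q'=P'$ and using Lemma~\ref{lem:first}.
\end{proof}

We will often use that $m2^{1-m}\le1$ for integers $m\ge1$. For instance, Lemma~\ref{lem:contract} shows that paying $2^{1-n}$ to each agent on $P$ is SP with budget $1$. This is the DGM with parameter $1/2$.

\section{Impossibility Results}\label{sec:imp}
We first show that without cycles and with a single holder, no mechanism improves on the smallest reward of this DGM.

\begin{proposition}\label{prop:tree}
Let $G$ be a tree directed away from $r$ with exactly one holder, at depth $n$. An IR and SP mechanism that serves $G$ has budget at least $2^{n-1}$.
\end{proposition}
\begin{proof}
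The case $n=1$ is trivial. Let $P=(v_1,\dots,v_n)$, and let $T_j$ consist of $v_j$ and the branches that leave $P$ at $v_j$. For $a<b$, obtain $G_{a,b}$ by deleting $T_{a+1},\dots,T_{b-1}$ and letting $v_a$ invite $v_b$ in place of $v_{a+1}$. Let $X(a,b)$ be the total reward of $v_a$ and $v_b$ in $G_{a,b}$.

If $b>a+1$, then $v_a$ can deviate to $G_{a,b-1}$ by creating $T_{b-1}$, and $v_b$ can deviate to $G_{a+1,b}$ by creating $T_{a+1}$. Hence
\[ X(a,b)\ge X(a,b-1)+X(a+1,b). \]
Since $G_{a,a+1}=G$, we have $X(a,a+1)\ge2$. Therefore $X(1,n)\ge2^{n-1}$.
\end{proof}

A path mechanism pays the same on any network as on a chain of the same length. So an IR and SP path mechanism needs budget $2^{n-1}$ to serve any network with a winning path of length $n$. For arbitrary mechanisms we prove the following bound.

\begin{theorem}\label{thm:lower}
Let $L\ge1$, $k\ge2$ and $h\ge k+L$. An IR and SP mechanism that serves every network in $\mathcal N(L,k,h)$ has budget at least $2^{k+L-3}(h-k-L+1)$.
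\end{theorem}
\begin{proof}
We use networks that consist of a main route, ending at the only holder, and of detours. A detour is a directed path from a vertex of the main route to a later one, whose inner vertices belong to no other part of the network. An agent on the main route is \emph{covered} if a detour of $L+2$ arcs joins her predecessor to her successor. For $0\le j\le L-1$, call such a network \emph{$j$-padded} if
\begin{itemize}
\item the main route has $h-L+1+j$ agents, at most $k$ of them uncovered, and
\item every detour is at least $L-j$ arcs longer than the section it bypasses.
\end{itemize}
The main route is then the unique shortest route, so the network is in $\mathcal N(L,k,h)$.

We claim that a covered agent $u$ in a $j$-padded network receives at least $2^{L-1-j}$. For $j=L-1$ this holds because the network is served. Let $j<L-1$, and let $p$ and $c$ be the predecessor and successor of $u$. She can replace herself by $u'\to u''$, where $u'$ takes her incoming arcs and $u''$ her outgoing arcs. With further identities she adds two detours of $L+2$ arcs, from $p$ to $u''$ and from $u'$ to $c$. Now $u'$ and $u''$ are covered, the other covered agents stay covered, and each section bypassed by an old detour grows by at most one arc. The new network is $(j+1)$-padded, so the claim follows from SP by downward induction.

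Now take a chain of $k-1$ agents ending at the only holder, and let $g=h-k-L+1$. Any of its agents can replace herself by $g+2$ identities in a row and cover the inner $g$ of them with detours. The result is $0$-padded, so each agent of the chain receives at least $g2^{L-1}$. Finally, an agent in any chain can become two agents of a chain that is longer by one. Applying this $k-2$ times, the agent in a chain of length one receives at least $2^{k-2}g2^{L-1}$.
\end{proof}

\section{Detour Mechanism}\label{sec:detour}
We now match Theorem~\ref{thm:lower}. Fix integers $L\ge0$ and $h\ge1$, and write critical for $L$-critical. For an agent $v$, let $\kappa_v(Q)$ be the number of critical agents on $Q$ other than $v$, and define
\begin{align*}
D_v&=\min\bigl(\{h\}\cup\{|R| : R\text{ is a route avoiding }v\}\bigr),\\
w_v(t)&=\max\bigl(\{0\}\cup\{2^{-\kappa_v(Q)} : Q\text{ is available to }v,\ |Q|\le t\}\bigr).
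\end{align*}
Let $\theta(0)=1$ and $\theta(s)=2^{\min(s-1,L)}$ for $s\ge1$. The partial sums of $\theta$ are
\[ f(s)=\sum_{j=0}^{s}\theta(j)=\begin{cases}2^s & \text{if } s\le L,\\ 2^L(s-L+1) & \text{if } s>L.\end{cases} \]

\begin{mechanism}
The \textbf{$(L,h)$-detour mechanism} pays each agent $v$
\[ x_v=\sum_{t=1}^{D_v}\theta(D_v-t)\,w_v(t). \]
\end{mechanism}

Intuitively, $D_v$ limits how far $v$ can stretch the winning path and still be paid. If $n\le h$ and $P$ is her only available route, she receives $2^{-\kappa_v(P)}f(D_v-n)$. This doubles with each of her first $L$ spare steps and grows only linearly afterwards. Linear growth is enough because identities with more than $L$ spare steps are critical, so they halve one another's rewards.

\begin{lemma}\label{lem:critical}
\begin{enumerate}
\item If $D_y>t+L$, then $y$ is a critical agent on every route of length at most $t$.
\item Let $Q$ be the contraction of $Q'$. An old agent who is critical on $Q$ in $G$ is critical on $Q'$ in $G'$.
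\end{enumerate}
\end{lemma}
\begin{proof}
(1) The route contains $y$, since $D_y>t$. If $y$ were not critical, her detour would give a walk of at most $t+L$ arcs from $r$ to a holder that avoids $y$.

(2) Suppose an old agent $y$ on $Q$ is not critical on $Q'$. Mapping all identities to $i$ sends her predecessor and successor on $Q'$ to those on $Q$. It sends her detour to a walk in $G-y$ that is no longer. So $y$ is not critical on $Q$.
\end{proof}

\begin{theorem}\label{thm:detour}
The $(L,h)$-detour mechanism is IR and SP, pays only agents on $P$, and has budget $2^Lh$. If $n\le h$, every agent on $P$ receives at least $2^{-k_L(G)}$. The rewards can be computed in time polynomial in $L$, $h$ and the size of $G$.
\end{theorem}
\begin{proof}
Rewards are non-negative. By Lemma~\ref{lem:first}, $w_v(t)=0$ unless $v\in P$ and $t\ge n$. If $n\le h$ and $v\in P$, then $D_v\ge n$, and the term $t=D_v$ is at least $2^{-k_L(G)}$. By condition (b), a route available to $v$ is determined by the predecessor of $v$, her successor and the last agent. So all available routes can be listed by breadth-first searches, which gives the running time.

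Call the term $(v,t)$ \emph{near} if $D_v-t\le L$, and \emph{far} otherwise.

\emph{Budget.} Nobody is paid if $n>h$, so let $n\le h$. The near terms of one agent sum to at most $f(L)=2^L$, so all near terms sum to at most $2^Ln$. Fix $t$, and suppose that $a\ge1$ agents have $D_v>t+L$. By Lemma~\ref{lem:critical}(1), each of them has $w_v(t)\le2^{1-a}$. Hence the far terms at $t$ sum to at most $2^La2^{1-a}\le2^L$. They vanish unless $n\le t<h$. The total is at most $2^Ln+2^L(h-n)=2^Lh$.

\emph{Sybil-proofness.} Fix a deviation of $i$. Quantities indexed by an identity refer to $G'$, and those indexed by $i$ refer to $G$. Routes avoiding $i$ survive, so $D_u\le D_i$ for all $u\in I$.

Let $a_u(t)$ be the number of identities $y\ne u$ with $D_y>t+L$. The \emph{value} of a route $Q'$ that meets $I$ is $2^{-\kappa_i(Q)}$, where $Q$ is its contraction. Let $\bar w_u(t)$ be the largest value of a route available to $u$ of length at most $t$, or $0$ if there is none. For each such route, Lemma~\ref{lem:critical} gives $\kappa_u(Q')\ge a_u(t)+\kappa_i(Q)$. Therefore
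\[ w_u(t)\le2^{-a_u(t)}\,\bar w_u(t). \]
It now suffices to prove, for every $z>0$, that
\begin{equation}\label{eq:level}
\sum_{u\in I}\ \sum_{t\le D_u:\ \bar w_u(t)\ge z}\theta(D_u-t)\,2^{-a_u(t)}
\ \le\ \sum_{t\le D_i:\ w_i(t)\ge z}\theta(D_i-t),
\end{equation}
because integrating over $z$ then yields $\sum_{u\in I}x_u(G')\le x_i(G)$.

Let $U$ be the set of identities whose inner sum has at least one term. We may assume $m=|U|\ge1$. Among the routes of value at least $z$ that are available to some member of $U$, let $Q^*$ be the first. Put $t^*=|Q^*|$ and $s=D_i-t^*$. Every term on the left has $t^*\le t\le D_u\le D_i$, so $s\ge0$.

By Lemma~\ref{lem:first}, $Q^*$ contains all of $U$. By Lemma~\ref{lem:contract}, its contraction is available to $i$ and has length at most $t^*-m+1$. So $w_i(t)\ge z$ for all $t\ge t^*-m+1$, and the right side of~\eqref{eq:level} is at least $f(s+m-1)$.

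On the left, the near terms of one identity sum to at most $2^{\min(s,L)}$. If there are $b\ge1$ far terms at a given $t$, each has $a_u(t)\ge b-1$, so they sum to at most $2^L$. Far terms occur only for $t^*\le t<D_i-L$. Hence the left side is at most
\[ m2^{\min(s,L)}+2^L\max(s-L,0)=f(s)+(m-1)2^{\min(s,L)}\le f(s+m-1), \]
where the last step uses $\theta(j)\ge2^{\min(s,L)}$ for $j>s$. This proves~\eqref{eq:level}.
\end{proof}

\subsection{Cost Minimization}
Multiplied by $2^k$, the detour mechanism serves all of $\mathcal N(L,k,h)$. With Theorem~\ref{thm:lower}, this determines the optimal budget in all three parameters.

\begin{theorem}\label{thm:cost}
Let $L\ge1$, $k\ge2$ and $h\ge2(k+L)$. The infimum $B^*$ of the budgets of IR and SP mechanisms that serve every network in $\mathcal N(L,k,h)$ satisfies
\[ \tfrac1{16}\,2^{k+L}h\ \le\ B^*\ \le\ 2^{k+L}h. \]
\end{theorem}

The requester need not know the parameters. Let $\tau(G)=\min_{L\ge0}\,(L+k_L(G))$. This index is at most $n$, equals $n$ on trees, and is at most $3$ on the grids above.

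\begin{corollary}
There is one IR and SP mechanism with budget $1$ that, in every network with a route, pays each agent on $P$ at least
\[ \frac{2^{-\tau(G)}}{2n\,(\tau(G)+2)^2\,(\log_2n+3)^2}. \]
\end{corollary}
\begin{proof}
For all $L,j\ge0$, divide the $(L,2^j)$-detour mechanism by $2^{L+j}(L+1)(L+2)(j+1)(j+2)$, and add the results. Non-negative combinations preserve IR and SP, and the budgets sum to $1$. The bound comes from the term in which $L$ attains $\tau(G)$ and $j=\lceil\log_2n\rceil$.
\end{proof}

\section{Pocket Mechanism}\label{sec:pocket}
A sparse network can be well connected and still have no short cycles. Then every agent on $P$ is critical for small $L$, and we need a different mechanism.

In this section all networks are \emph{undirected}, including those produced by deviations: each arc comes with its reverse. For a vertex set $S$, let $N(S)$ be the set of vertices outside $S$ that have a neighbour in $S$. Fix positive integers $\Delta$ and $\lambda$, and put
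\[ q=\lambda(\Delta+1),\qquad K=2^{q(\Delta+1)^2}. \]
Constants in asymptotic notation may depend on $\Delta$ and $\lambda$.

\begin{definition}\label{def:linked}
A network with a route is \textbf{$(\Delta,\lambda)$-linked} if every agent on $P$ has at most $\Delta$ neighbours, and every set $S$ of agents satisfies
\[ \min(|P\cap S|,\,|P\setminus S|)\le\lambda|N(S)|. \]
\end{definition}

Call a graph on a vertex set $V$ a \emph{$(\Delta,\varepsilon)$-expander} if its degrees are at most $\Delta$ and $|N(S)|\ge\varepsilon|S|$ whenever $|S|\le|V|/2$. Such a graph is $(\Delta,\lceil1+1/\varepsilon\rceil)$-linked wherever the requester and the holders are. Indeed, if $|S|\le|V|/2$, then $|S|\le|N(S)|/\varepsilon$. Otherwise $Y=V\setminus(S\cup N(S))$ has $|Y|\le|V|/2$ and $N(Y)\subseteq N(S)$, so $|V\setminus S|\le(1+1/\varepsilon)|N(S)|$.

The next two definitions apply to every undirected network with a route, linked or not.

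\begin{definition}
A \textbf{pocket} is a set $S$ of agents such that every route has more than $\lambda|N(S)|$ agents outside $S$. It is \textbf{narrow} if $|N(S)|\le\Delta+1$. An agent is \textbf{confined} if she lies in a narrow pocket, and \textbf{free} otherwise.
\end{definition}

\begin{definition}
A route $Q$ available to $v$ is \textbf{admissible} for $v$ if
\begin{enumerate}
\item every other agent on $Q$ has at most $\Delta$ neighbours besides $v$, and
\item $|Q\cap S|\le\lambda|N(S)|$ for every pocket $S$ that contains $v$.
\end{enumerate}
An agent is \textbf{eligible} if she has an admissible route. For an eligible $v$, let
\[ \room(v)=\max_{Q}\ \min_{S}\ \bigl(\lambda|N(S)|-|Q\cap S|\bigr), \]
where $Q$ ranges over her admissible routes, $S$ ranges over the pockets containing her, and an empty minimum is $\infty$.
\end{definition}

We also measure how quickly a narrow pocket $S$ can be crossed. For distinct $p,c\in N(S)$, let $d_S(p,c)$ be the least number of vertices on a path inside $S$ from a neighbour of $p$ to a neighbour of $c$. Define $d_S(p,*)$ in the same way for paths that end at a holder. The value is $\infty$ if there is no such path. Summing over these at most $(\Delta+1)^2$ pairs, let
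\[ \rk(S)=\sum_{(p,c)}\max\bigl(0,\ q-d_S(p,c)\bigr). \]
Then $1\le2^{\rk(S)}\le K$.

\begin{mechanism}
Let $\phi:\{1,2,\dots\}\to[0,1]$ be non-increasing with $\sum_t\phi(t)\le1$. If $n\le q+1$, the \textbf{$\phi$-pocket mechanism} pays $2^{q+1-n}K$ to each agent on $P$. If $n>q+1$, it pays each eligible agent $v$
\[ x_v=\begin{cases}
\phi(n)\,\min\{2^{\rk(S)} : S\text{ is a narrow pocket},\ v\in S\} & \text{if $v$ is confined},\\[3pt]
K\sum_{t=n}^{n+\room(v)}\phi(t) & \text{if $v$ is free}.
\end{cases} \]
All other rewards are zero.
\end{mechanism}

Intuitively, a confined agent can split into several paid identities only a bounded number of times, so we can afford to halve her reward each time. A free agent may be able to fake a large network. However, at most one free agent is ever eligible, so a reward that is linear in her room deters her. The next three lemmas make this precise.

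\begin{lemma}\label{lem:free}
Let $n>q+1$, and let $u$ be eligible and free. Then every other eligible agent $v$ is confined and lies on every admissible route of $u$.
\end{lemma}
\begin{proof}
An agent with at most $\Delta+1$ neighbours forms a narrow pocket by herself, since every route has at least $n-1>q$ other agents. So $u$ has at least $\Delta+2$ neighbours, and an admissible route $Q_v$ of $v$ must avoid $u$. Any admissible route $Q_u$ of $u$ is available to $u$, so $Q_u\prec Q_v$. As $Q_v$ is available to $v$, it follows that $v\in Q_u$. Hence $v$ has at most $\Delta+1$ neighbours and is confined.
\end{proof}

For a deviation of $i$ and a set $S\ni i$ of agents, let $S'$ consist of $I$ and the surviving old agents of $S$.

\begin{lemma}\label{lem:inherit}
If $S\ni i$ is a pocket of $G$, then $S'$ is a pocket of $G'$ and $N(S')\subseteq N(S)$. Let $Q'$ be admissible for an identity and contain at least $m\ge1$ identities. Then its contraction $Q$ is admissible for $i$, and every pocket $S\ni i$ satisfies
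\begin{equation}\label{eq:room}
\lambda|N(S)|-|Q\cap S|\ \ge\ \lambda|N(S')|-|Q'\cap S'|+m-1.
\end{equation}
\end{lemma}
\begin{proof}
The inclusion $N(S')\subseteq N(S)$ follows from Definition~\ref{def:dev}. A route of $G'$ either is a route of $G$ avoiding $i$, or has a contraction with no more agents outside $S$ than the route itself has outside $S'$. So $S'$ is a pocket. Since $|Q\cap S|\le|Q'\cap S'|-m+1$, we obtain~\eqref{eq:room}, and with it condition 2 of admissibility. An old agent on $Q$ keeps in $G'$ all her neighbours other than $i$, which gives condition 1. Availability follows from Lemma~\ref{lem:contract}.
\end{proof}

\begin{lemma}\label{lem:rank}
If $S\ni i$ is a narrow pocket and $m\ge1$ identities are eligible in $G'$, then $\rk(S')\le\rk(S)-m+1$.
\end{lemma}
\begin{proof}
A path inside $S'$ maps to a walk inside $S$. So $d_{S'}(p,c)\ge d_S(p,c)$ for every pair of $S'$, and no term of the rank increases. We find a term that drops by at least $m-1$.

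Call a route of $G'$ \emph{tame} if it has at most $q$ agents in $S'$. Since $S'$ is a narrow pocket, every admissible route of an identity is tame. By Lemma~\ref{lem:first}, the first tame route $T$ contains all $m$ eligible identities. Let $p$ be the last vertex of $T$ outside $S'$ that precedes all identities on $T$. Let $c$ be the earliest vertex of $T$ outside $S'$ that follows all of them, with $c=*$ if there is none. Let $a\le q$ be the number of vertices of $S'$ on $T$ between $p$ and $c$ (after $p$, if $c=*$).

Contracting this section gives $d_S(p,c)\le a-m+1$. On the other hand, $d_{S'}(p,c)\ge a$. Otherwise, replacing the section would give a walk from $r$ to a holder that is shorter than $T$ and visits $S'$ at most $q$ times, and this walk would contain a shorter tame route. So the term of $(p,c)$ is at least $q-a+m-1$ for $S$ and at most $q-a$ for $S'$.
\end{proof}

\begin{theorem}\label{thm:pocket}
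On undirected networks, the $\phi$-pocket mechanism is IR and SP, pays only agents on $P$, and has budget $2^qK$. In every $(\Delta,\lambda)$-linked network, each agent on $P$ receives at least $\phi(n)$.
\end{theorem}
\begin{proof}
Rewards are non-negative, and eligible agents lie on $P$ by Lemma~\ref{lem:first}. In a linked network, a pocket $S$ has $|P\setminus S|>\lambda|N(S)|$ and hence $|P\cap S|\le\lambda|N(S)|$. So $P$ is admissible for all its agents, and each case of the mechanism pays them at least $\phi(n)$.

\emph{Budget.} If $n\le q+1$, the total is $n2^{q+1-n}K\le2^qK$. If $n>q+1$, a confined agent receives at most $K\phi(n)$, and by Lemma~\ref{lem:free} at most one free agent is paid. The total is then at most
\begin{equation}\label{eq:total}
K\Bigl((n-1)\phi(n)+\sum_{t\ge n}\phi(t)\Bigr)\le K.
\end{equation}

\emph{Sybil-proofness.} Fix a deviation of $i$ in which $m\ge1$ identities receive positive rewards. They lie on $P'$, so $i\in P$ and $n'\ge n+m-1$ by Lemma~\ref{lem:contract}.

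Suppose $n\le q+1$. If $n'\le q+1$, the identities receive $m2^{q+1-n'}K\le x_i(G)$ in total. If $n'>q+1$, they receive at most $K\le x_i(G)$ by~\eqref{eq:total}.

Now suppose $n>q+1$. Then $n'>q+1$, the paid identities are eligible, and $i$ is eligible by Lemma~\ref{lem:inherit}. There are three cases.

\emph{Case 1: $i$ is confined.} Let $S$ attain the minimum in her reward. All identities lie in the narrow pocket $S'$. By Lemma~\ref{lem:rank}, they receive at most $m\phi(n')2^{\rk(S)-m+1}\le x_i(G)$ in total.

\emph{Case 2: $i$ is free and all paid identities are confined.} The first of their admissible routes contains all $m$ of them, so~\eqref{eq:room} gives $\room(i)\ge m-1$. They receive at most
\[ mK\phi(n')\le K\sum_{t=n}^{n+m-1}\phi(t)\le x_i(G). \]

\emph{Case 3: $i$ is free and a paid identity $u$ is free.} By Lemma~\ref{lem:free}, the other $m-1$ paid identities are confined and lie on every admissible route of $u$. So~\eqref{eq:room} gives $\room(i)\ge\room(u)+m-1$. (If $\room(u)=\infty$, then $u$ lies in no pocket, and neither does $i$.) The identities receive at most
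\[ (m-1)K\phi(n')+K\sum_{t=n'}^{n'+\room(u)}\phi(t)\ \le\ K\sum_{t=n}^{n+m-1+\room(u)}\phi(t)\ \le\ x_i(G).\qedhere \]
\end{proof}

Let $\phi_h(t)=1/h$ for $t\le h$, and $\phi_h(t)=0$ otherwise. Multiplied by $h$, the $\phi_h$-pocket mechanism serves all $(\Delta,\lambda)$-linked networks with $n\le h$, and its budget is $O(h)$.

\begin{corollary}\label{cor:expander}
Fix $\Delta$ and $\varepsilon>0$. For each $M\ge2$ there is an IR and SP mechanism on undirected networks with budget $O(\log M)$ that serves every $(\Delta,\varepsilon)$-expander on $M$ vertices, for every position of the requester and every non-empty set of holders. To serve one such expander for all these positions, any IR mechanism needs budget $\Omega(\log M)$, and any IR and SP path mechanism needs budget $M^{\Omega(1)}$.
\end{corollary}
\begin{proof}
A ball with at most $M/2$ vertices grows by a factor of at least $1+\varepsilon$ in one step. So the diameter is $O(\log M)$, and we take $h$ to be this bound. As degrees are bounded, some agent has depth $\Omega(\log M)$. Making her the only holder gives the first lower bound. The second follows from the remark after Proposition~\ref{prop:tree}, whose proof applies unchanged to undirected chains.
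\end{proof}

\subsection{Approximation of Collusion-proofness}
As in~\cite{zzz}, a coalition $C$ is a set of $m\ge2$ consecutive agents on $P$. Let $G/C$ be the network in which $C$ is merged into one agent $i$. She is adjacent to $N(C)$, and she is a holder if some member of $C$ is. In each neighbour's order she takes the earliest place held by a member of $C$. A \emph{joint manipulation} of $C$ is any deviation of $i$ in $G/C$. Thus colluders may merge, share their links and the answer, and create new identities.

\begin{definition}
A mechanism is \textbf{$\beta(m)$-approximately collusion-proof ($\beta(m)$-ACP)} on $G$ if no joint manipulation gives a coalition of size $m$ more than $\beta(m)$ times its total reward in $G$.
\end{definition}

For the DGM with parameter below $1/2$, Zhang et al.~\cite{zzz} prove the factor $2^m$ and rule out any constant. The pocket mechanism does much better on linked networks. Let $\phi_\infty(t)=\gamma/(t\log^2(t+1))$, with $\gamma$ chosen so that the sum is $1$.

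\begin{theorem}\label{thm:acp}
On every $(\Delta,\lambda)$-linked network, the $\phi_\infty$-pocket mechanism is $O(\log^2m)$-ACP. If $n\le h$, the $\phi_h$-pocket mechanism is $O(h/n)$-ACP there.
\end{theorem}
\begin{proof}
The coalition receives at least $m\phi(n)$ in $G$. By SP, any joint manipulation gives it at most $x_i(G/C)$.

First let $n\le(\lambda\Delta+1)m$. By the budget bound, the ratio is at most $2^qK/(m\phi(n))$. This is $O(\log^2m)$ for $\phi_\infty$ and $O(h/n)$ for $\phi_h$.

Now let $n>(\lambda\Delta+1)m$. Since $C$ is connected, a route of $G/C$ lifts to a walk of $G$ with at most $m-1$ more agents. So the winning path of $G/C$ has length $\bar n\ge n-m+1>n/2$. Moreover,
\[ \bar n-1\ \ge\ n-m\ >\ \lambda\Delta m\ \ge\ \max\bigl(q,\ \lambda|N(C)|\bigr). \]
Hence $\bar n>q+1$, and $\{i\}$ is a pocket of $G/C$. If $i$ is eligible, then $\room(i)\le\lambda\Delta m-1$. Whether she is confined, free or not eligible, it follows that
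\[ x_i(G/C)\le K\lambda\Delta m\,\phi(\bar n). \]
For both choices of $\phi$ we have $\phi(\bar n)\le8\phi(n)$. So the ratio is at most $8K\lambda\Delta$.
\end{proof}

In particular, the mechanism of Corollary~\ref{cor:expander} is $O(1)$-ACP, for all coalition sizes, whenever the closest holder in the expander has depth $\Omega(\log M)$. With a single holder, this covers all but a vanishing fraction of her possible positions.

\section{Conclusion}\label{sec:con}
The exponential cost of Sybil-proof answer querying is unavoidable on trees with one answer, but it can disappear when the requester uses the other links of the network. On directed networks, we determined the optimal budget up to a constant factor in terms of the depth, the number of critical agents and the detour length. On undirected networks whose winning path is well linked and has bounded degree, a linear budget suffices. There, exact Sybil-proofness is also compatible with a polylogarithmic gain for consecutive colluders.

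Several questions remain. We have not optimized the constant of the pocket mechanism, and we do not know whether that mechanism has an efficient or a directed version. Our collusion bounds do not cover agents who are far apart on the path. Finally, Theorem~\ref{thm:lower} assumes that a shortest route wins, and a requester who may choose longer routes might be able to reduce the factor $2^L$.

\end{document}
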